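# On the Number of Partition Sets Needed to Reduce the Duality Gap: Square Root Bounds for Smooth Inequality Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given $m$ inequality constraints of class $C^2$ on a rectangle in $\mathbb R^d$, let $\theta$ be the least exponent such that $\varepsilon^{-\theta-o(1)}$ partition sets make the Lagrangian bounds $\varepsilon$-accurate for all convex objectives and linear side constraints at once. If the sets must be convex, the exponent is at least half the number of nonconvex variables, as read from the Hessians. For arbitrary sets we bound $\theta$ from both sides by a square root of such numbers. The two bounds differ by a logarithmic factor and by a margin in the eigenvalues, and neither can be omitted. For $d$ explicit quadratic inequalities, $\theta$ has exact order $\sqrt d$, whereas convex partition sets need exponent at least $d/4$. A small exponent always forces approximate partial convexity, with bounds independent of $d$ and $m$, but it does not force exact partial convexity.

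**Key words:** Branch and bound, Duality gap, Lagrangian bound, Mixed-integer convex relaxation, Partly convex programming, Random partition

## 1. Introduction

A problem is *partly convex* if it becomes convex when some of its variables, called nonconvex, are fixed. The usual way to solve it is to subdivide the range of these variables until the Lagrangian bound on each piece is accurate. The idea goes back to Falk [7] and to Ben-Tal, Eiger and Gershovitz [3]. Tuy [15] gave conditions for its convergence. He also showed that the bounds depend strongly on the formulation, and asked how they compare with other convex relaxations.

Convergence does not tell us how many pieces are needed, or whether the nonconvex variables are the right thing to subdivide. This leaves three questions: (1) how many partition sets are needed with the best formulation and the best partition? (2) is this governed by the number of nonconvex variables? (3) if few sets suffice, must the problem be partly convex in few variables?

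To make them precise, let $\Omega\subset\mathbb R^d$ be a compact rectangle with nonempty interior, and let $F=(F_1,\dots,F_m)$ be of class $C^2$ near $\Omega$. Consider
$$\min\{f(z,y)\mid F(z)+a(z,y)\le0,\ \ a'(z,y)\le 0,\ \ z\in\Omega,\ y\in D\}.\tag{P}$$
Here $D$ is nonempty, compact and convex, $f$ is continuous and convex, and the maps $a,a'$ are affine. We call $D,f,a,a'$ the *convex data*. The Lagrangian bound of a set $M\subset\Omega$ is
$$\beta(M)=\sup_{\lambda,\lambda'\ge0}\ \inf_{z\in M,\,y\in D}\{f+\langle\lambda,F+a\rangle+\langle\lambda',a'\rangle\}.$$
Let $\mathrm{opt}(\varepsilon)$ be the value of (P) when each nonlinear constraint may be violated by $\varepsilon$. Sets $M_1,\dots,M_N$ covering $\Omega$ *reduce the gap to $\varepsilon$* if
$$\mathrm{opt}(\varepsilon)\le\min_j\beta(M_j)\le \mathrm{opt}(0)\quad\text{for all convex data.}$$
Let $N(\varepsilon)$ be the least number of such sets, and put
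$$\theta=\limsup_{\varepsilon\to0}\frac{\log N(\varepsilon)}{\log(1/\varepsilon)}.$$
Define $\theta_c$ in the same way, allowing only convex sets. Rectangular, simplicial and hyperplane subdivisions all fall under $\theta_c$.

Multiplying the $F_i$ by positive constants changes neither exponent, so **we assume throughout that $\|\nabla^2F_i\|\le1$ on $\Omega$.** For $1\le k\le d$ and real $t$, let $\nu_k(z,t)$ be the least codimension of a subspace on which the restriction of every $\nabla^2F_i(z)$ has fewer than $k$ eigenvalues less than $t$. Set
$$\nu_k(t)=\max_{z\in\Omega}\nu_k(z,t),\qquad \nu=\nu_1(0),\qquad \sigma(t)=\max_k\sqrt{k\,\nu_k(t)}.$$
For quadratic $F$, $\nu$ is the least number of nonconvex variables in a smooth partly convex formulation. For general $F$ it is a lower bound for that number (Proposition 2).

Convex partition sets behave as expected: $\nu/2\le\theta_c\le\nu_1(\delta)/2$ for $0<\delta\le1$. Our main result is that arbitrary partition sets follow a different law. For every $0<\delta\le1$,
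$$\frac{\delta}{256}\,\sigma(-\delta)\ \le\ \theta\ \le\ \frac{C_0\log_2(2md)}{\delta^2}\,\sigma(\delta),\tag{1}$$
where $C_0$ is an absolute constant. If each Hessian has at most one eigenvalue below $\delta$, then $\sigma(\pm\delta)=\sqrt{\nu_1(\pm\delta)}$. In that case, up to the margin $\delta$ and the logarithm, *the exponent is the square root of the number of nonconvex variables.*

For $F_i=\frac12|z|^2-z_i^2$, $i=1,\dots,d$, we show that $\theta$ has exact order $\sqrt d$, although $\theta_c\ge d/4$. The left side of (1) answers the third question positively for approximate partial convexity. For exact partial convexity the answer is negative: there are quadratic systems with $\nu$ arbitrarily large and $\theta$ arbitrarily close to $1/2$.

These results concern relaxations valid for all convex data, as in a mixed-integer model of the constraints. For one fixed problem, pruning may discard most partition sets, and we make no claim about running time in that case. The gain occurs for inequalities and not for systems of equations. With our constants it appears only in high dimension.

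Upper bounds obtained by subdividing a nonconvex subspace are classical [10, 16]. Convergence orders of Lagrangian bounds on rectangles are analysed in [8]. Formulations of quadratic terms with logarithmically many binary variables are studied in [2]. Lower bounds based on incompatible points and colourings appear in [6, 11]. I know of no earlier bound of the form (1).

Several tools come from metric geometry. The random carving in Lemma 2 is of the kind used in [5, 13]. Intersecting such random sets over all scales is an idea of Mendel and Naor [12]. The product density in Theorem 4 is adapted from the spherical cubes of [9]; see also [1]. Theorem 5 uses a variant of Ruzsa's niveau sets [14].

Section 2 treats general relaxations and convex partition sets. Sections 3 and 4 prove the two sides of (1). Section 5 gives the counter-example to exact partial convexity. Section 6 constructs cuts for the new partition sets, and Section 7 gives two applications.

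We write $H[v]=\langle v,Hv\rangle$ for a symmetric matrix $H$. The Euclidean unit ball is $B$, and the volume of a set $A$ is $|A|$.

## 2. What Do Convex Partition Sets Achieve?

For $M\subset\Omega$ define
$$\gamma(M)=\max_i\ \sup\Big\{F_i\Big(\sum_l t_lz_l\Big)-\sum_l t_lF_i(z_l)\Big\},$$
where the supremum is over all convex combinations of points of $M$. Neither $\gamma(M)$ nor $\beta(M)$ changes when $M$ is replaced by its closure. The next statement is a form of the well-known primal description of Lagrangian bounds.

PROPOSITION 1. *We have $\beta(M)\ge\mathrm{opt}(\varepsilon)$ for all convex data if and only if $\gamma(M)\le\varepsilon$. Moreover, $N(\varepsilon)$ is the least number of convex sets whose union contains the graph of $F$ and is contained in*
$$S_\varepsilon=\{(z,w)\mid z\in\Omega,\ w_i\ge F_i(z)-\varepsilon,\ i=1,\dots,m\}.$$

*Proof.* Take $M$ closed. The image of $M\times D$ under $(f,F+a,a')$ has a compact convex hull. By the minimax theorem, $\beta(M)$ is the least first coordinate of a point of this hull whose other coordinates are nonpositive. Such a point is a convex combination of images of points $(z_l,y_l)$. If $\gamma(M)\le\varepsilon$, their barycentre is feasible for $\mathrm{opt}(\varepsilon)$ and has value at most $\beta(M)$.

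If $\gamma(M)>\varepsilon$, choose a combination $\bar z=\sum t_lz_l$ that shows this. Take $f=0$ and $a=-\sum t_lF(z_l)$, and let $a'\le0$ express $z=\bar z$. Then $\beta(M)\le0$ and $\mathrm{opt}(\varepsilon)=+\infty$.

Finally, if $\gamma(M)\le\varepsilon$, the convex hull of the graph over $M$ lies in $S_\varepsilon$. Conversely, if $K\subset S_\varepsilon$ is convex, then $\{z\mid(z,F(z))\in K\}$ has $\gamma\le\varepsilon$. □

Projections of convex sets are convex. Hence additional variables and superfluous constraints cannot bring the number of convex pieces below $N(\varepsilon)$.

Now consider a partly convex reformulation of $w\ge F(z)$ with nonconvex variables $x\in\mathbb R^n$. Fixing $x$ and projecting onto $(z,w)$ gives a convex set $K_x\subset S_0$. We call the reformulation *smooth* if some $C^1$ map $\xi$ satisfies $(z,F(z))\in K_{\xi(z)}$ on a dense open subset of $\Omega$.

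PROPOSITION 2. *Every smooth partly convex reformulation has $n\ge\nu$. If $F$ is quadratic, there is one with $n=\nu$.*

*Proof.* The rank of $D\xi$ is locally constant on a dense set of points $z$. At such a point the level set of $\xi$ is a manifold of codimension at most $n$. For $z'$ in this level set,
$$F_i\big((z+z')/2\big)\le\big(F_i(z)+F_i(z')\big)/2.$$
Letting $z'\to z$ shows that all Hessians are positive semidefinite on the tangent space. The condition $\nu_1(z,0)\le n$ is closed, by compactness of the Grassmannian, so it holds on all of $\Omega$.

For quadratic $F$, take as $x$ the coordinates orthogonal to a subspace that defines $\nu$. □

We shall use the following elementary fact twice. If $\|H\|\le1$, $0<\delta\le1$, $u\perp v$ and $H[u]\ge\delta|u|^2$, then
$$H[u+v]+\frac4\delta|v|^2\ge\frac\delta2|u+v|^2.\tag{2}$$
It follows from $2|u||v|\le\frac\delta2|u|^2+\frac2\delta|v|^2$.

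THEOREM 1. *For $0<\delta\le1$ we have $\nu/2\le\theta_c\le\nu_1(\delta)/2$.*

*Proof.* Fix $z_0\in\Omega$, and let $P$ be the orthogonal projector whose kernel is a subspace defining $\nu_1(z_0,\delta)$. By (2), each $F_i+\frac2\delta|Pz|^2$ is convex near $z_0$. A grid of mesh proportional to $\sqrt\varepsilon$ in the variable $Pz$ therefore gives convex sets with $\gamma\le\varepsilon$ near $z_0$. The upper bound follows by compactness of $\Omega$.

For the lower bound, let $\nu_1(z_0,0)=\nu\ge1$. By compactness there are $\eta>0$ and a rectangle $U\subset\Omega$ of positive volume with the following property. Every subspace of dimension $d-\nu+1$ contains a unit vector $v$ such that, for some $i$, $\nabla^2F_i[v]\le-\eta$ on $U$.

A convex $M\subset U$ with $\gamma(M)\le\varepsilon$ contains no segment longer than $\sqrt{8\varepsilon/\eta}$ in such a direction. If $|M|>0$, apply this to the span of the $d-\nu+1$ longest axes of its John ellipsoid. The $\nu$ shortest axes are then $O(\sqrt\varepsilon)$, so $|M|=O(\varepsilon^{\nu/2})$. □

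REMARK 1. Suppose the system contains $-F_i$ together with each $F_i$, so that it models equations. Then $\gamma(\mathrm{conv}\,M)\le2\gamma(M)$, and hence $\theta=\theta_c\ge\nu/2$.

## 3. Does a Small Exponent Force Partial Convexity?

The John ellipsoid is of no use for arbitrary sets. We replace it by a matrix that records the directions in which a neighbourhood of the set is thin. The proof uses only the midpoint inequalities
$$F_i\Big(\frac{z+z'}2\Big)\le\frac{F_i(z)+F_i(z')}2+\varepsilon\qquad(z,z'\in M,\ i=1,\dots,m).\tag{3}$$
Let $N'(\varepsilon)\le N(\varepsilon)$ be the least number of sets satisfying (3) that cover $\Omega$. Put
$$\theta'=\liminf_{\varepsilon\to0}\frac{\log N'(\varepsilon)}{\log(1/\varepsilon)}.$$
A uniform grid shows that $\theta'\le\theta\le d/2$.

THEOREM 2. *For $0<\delta\le1$ we have $\theta\ge\theta'\ge\delta\,\sigma(-\delta)/256$.*

*Proof.* Assume $\sigma(-\delta)>0$, and choose $z_0$ and $k$ at which it is attained. Put $H_i=\nabla^2F_i(z_0)$ and $G_i=H_i+\frac\delta2I$, so that $\|G_i\|\le3/2$. Choose a rectangle $U\subset\Omega$ of positive volume on which every $\frac12G_i[z]-F_i(z)$ is convex. If $A\subset U$ satisfies (3), then
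$$G_i[z-z']\ge-8\varepsilon\qquad(z,z'\in A).\tag{4}$$
We may take all such sets closed.

Some $G_i$ has a negative eigenvalue. By (4), lines parallel to its eigenvector meet $A$ in sets of diameter $O(\sqrt\varepsilon)$. Thus $|A|=O(\sqrt\varepsilon)$ and $\theta'\ge1/2$. The integer $n=\lfloor2\theta'\rfloor+1$ therefore satisfies $2\theta'<n\le4\theta'$.

*Choice of a scale.* Fix $\tau$ with $\theta'<\tau<n/2$. For arbitrarily small $\varepsilon$ there is a closed $A\subset U$ satisfying (4) with $|A|\ge|U|\varepsilon^{\tau}$. Write $V(r)=|A+rB|$.

Suppose that $V(2r)>2^nV(r)$ for all $r=2^j\sqrt\varepsilon\le1$, $j\ge0$. Then
$$|\Omega+2B|\ge\varepsilon^{-n/2}|A|\ge|U|\varepsilon^{\tau-n/2},$$
which is false for small $\varepsilon$. So there is $r\ge\sqrt\varepsilon$ with $V(2r)\le2^nV(r)$. Divide $[r,2r]$ into $n$ equal intervals. One of them, say $[r',r'']$, has $V(r'')\le2V(r')$.

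Let $\psi$ equal $1$ on $A+r'B$, vanish outside $A+r''B$, and be affine in $\mathrm{dist}(z,A)$ in between. Then
$$\int|\nabla\psi|^2\le(n/r)^2\,V(r')\le(n/r)^2\int\psi^2 .$$
Hence the positive semidefinite matrix
$$J=r^2\int\nabla\psi\,\nabla\psi^T\Big/\int\psi^2$$
has trace at most $n^2$.

*Slices in concave directions.* Let $W$ be a subspace of dimension $k$ such that, for one index $i$, $H_i[v]\le-\delta|v|^2$ on $W$. Suppose two points of the support of $\psi$ differ by $v\in W$. Then $v-e\in A-A$ for some $e$ with $|e|\le4r$. By (4),
$$-8r^2\le G_i[v-e]\le-\frac\delta2|v|^2+12r|v|+24r^2 .$$
It follows that $|v|\le24r/\delta+8r/\sqrt\delta\le32r/\delta$.

So on each translate of $W$, the function $\psi$ is supported in a ball of radius $32r/\delta$, with some centre $c$. Integrating by parts on that translate gives
$$k\int\psi^2=-2\int\psi\,\langle z-c,\nabla_W\psi\rangle\le\frac{64r}\delta\Big(\int\psi^2\Big)^{1/2}\Big(\int|\nabla_W\psi|^2\Big)^{1/2}.$$
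Thus $r^2\int|\nabla_W\psi|^2\ge(k\delta/64)^2\int\psi^2$ on each translate. By Fubini's theorem, the restriction of $J$ to $W$ has trace at least $(k\delta/64)^2$.

*Conclusion.* Let $L$ be spanned by the eigenvectors of $J$ with eigenvalue less than $k(\delta/64)^2$. Then $L$ contains no such $W$. So each $H_i$ has fewer than $k$ eigenvalues below $-\delta$ on $L$. Since $\mathrm{tr}\,J\le n^2$,
$$k\,\nu_k(z_0,-\delta)\le k\,\mathrm{codim}\,L\le(64n/\delta)^2\le(256\,\theta'/\delta)^2.\qquad\square$$

COROLLARY 1. *For every $z\in\Omega$ and $0<\delta\le1$ there is a subspace of codimension at most $(256\,\theta/\delta)^2$ on which $\nabla^2F_i(z)\succeq-\delta I$ for all $i$. If $F$ is quadratic, the system $F_i+\frac\delta2|z|^2$ is partly convex with at most that many nonconvex variables.*

This bound involves neither $d$ nor $m$. Theorem 4 will show that the square of $\theta$ is necessary.

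## 4. When Are Nonconvex Partition Sets Better?

A quadratic function satisfies Jensen's inequality on a set as soon as it is convex along every chord of that set. The set need not be convex or connected. We may therefore remove concave chords one length scale at a time.

LEMMA 1. *Let $U\subset\Omega$ be a rectangle of diameter at most $1$. Let $G_i$ be symmetric matrices such that every $F_i(z)-\frac12G_i[z]$ is convex on $U$. Let $Y\subset\mathbb R^d$ be bounded and bounded away from $0$. Let $R>1$ and $0<p,\eta\le1$, and assume:*

(i) *if $G_i[\Delta]<\eta|\Delta|^2$ for some $i$, then $\Delta\in R^jY$ for some integer $j$;*

(ii) *every finite set in $\mathbb R^d$ has a random subset $S$ that contains each of its points with probability at least $p$ and satisfies $(S-S)\cap Y=\emptyset$.*

*Then the exponent $\theta$ of $F$ on $U$ is at most $\ln(1/p)/(2\ln R)$.*

*Proof.* Fix an integer $b\ge1$. Constants denoted by $C$ do not depend on $b$. Choose $\alpha\in(0,1/2)$ so small that, for all $i$,
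$$|\Delta-\Delta'|\le\alpha|\Delta|\ \text{ and }\ G_i[\Delta']\ge\eta|\Delta'|^2\quad\Longrightarrow\quad G_i[\Delta]\ge\tfrac\eta2|\Delta|^2.$$
Cut $[0,1)^d$ into congruent half-open cubes of diameter at most $\alpha R^{-b}$. We can do so with a set of centres $Z$ satisfying $\ln\#Z\le Cb$.

At most $b+C$ of the sets $R^jY$ meet the shell $R^{-b}/2\le|\Delta|\le2$. For each such $j$, apply (ii) independently to $R^{-j}Z$ and scale back. Intersect the resulting subsets of $Z$. The intersection contains each centre with probability at least $p^{b+C}$. By (i), each of its differences $\Delta'$ in the shell satisfies $G_i[\Delta']\ge\eta|\Delta'|^2$ for all $i$.

By the union bound, $\lfloor p^{-b-C}\ln\#Z\rfloor+1$ independent copies of this intersection cover $Z$ with positive probability. Fix such copies, and colour each small cube by the first copy that contains its centre. Extend the colouring periodically to $\mathbb R^d$. Append to the colour of $z$ the parities of $\lfloor z_1\rfloor,\dots,\lfloor z_d\rfloor$. Points of equal colour at distance at most $1$ then lie in the same unit cube. We have used $\chi\le Cbp^{-b}$ colours, and
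$$G_i[z-z']\ge\tfrac\eta2|z-z'|^2\quad\text{if $z,z'$ have equal colour and }R^{-b}\le|z-z'|\le1 .$$

Now branch as follows. Start from $U$, and at depth $j=0,1,\dots$ split every set according to the colour of $R^{bj}z$. Put $r_j=R^{-bj}$. There are at most $\chi^j$ sets $M$ of depth $j$, and each satisfies
$$G_i[z-z']\ge\tfrac\eta2|z-z'|^2\qquad(z,z'\in M,\ |z-z'|\ge r_j).\tag{5}$$
For a convex combination $\bar z=\sum t_lz_l$ of points of $M$, this gives
$$\sum_lt_lF_i(z_l)-F_i(\bar z)\ \ge\ \frac14\sum_{l,l'}t_lt_{l'}\,G_i[z_l-z_{l'}]\ \ge\ -\frac14\|G_i\|\,r_j^2 .$$
Hence $\theta\le\ln\chi/(2b\ln R)$. Let $b\to\infty$. □

The next lemma reduces (ii) to an isoperimetric estimate. For a function $\rho\ge0$ write $\rho^*(z)=\sup_{|h|\le1}\rho(z+h)$.

LEMMA 2. *Let $U$ and the $G_i$ be as in the first two sentences of Lemma 1. Let $\rho\ge0$ have compact level sets $\{\rho\ge t\}$ for $t>0$, and let $0<\int\rho\le\int\rho^*<\infty$. Suppose that, for some $0<\eta\le1$ and all $i$,*
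$$G_i[z-z']\ge\eta|z-z'|^2\quad\text{whenever }\rho(z)\rho(z')>0\text{ and }\tfrac12\le|z-z'|\le1.$$
*Then the exponent $\theta$ of $F$ on $U$ is at most $\frac12\log_2E$, where $E=\int\rho^*/\int\rho$.*

*Proof.* We have $\{\rho^*\ge t\}=\{\rho\ge t\}+B$. Integrating over $t$, we find a level set $K$ of $\rho$ with $|K|>0$ and $|K+B|\le E|K|$.

Let $Y$ consist of the vectors with $\frac12\le|\Delta|\le1$ and $G_i[\Delta]<\eta|\Delta|^2$ for some $i$. Then (i) holds with $R=2$, and $Y$ does not meet $K-K$.

Given a finite set $Z$, draw independent uniform points $x_1,x_2,\dots$ from a ball containing $Z-(K+B)$. For $z\in Z$ let $j(z)$ be the first index with $z-x_j\in K+B$. Put $z$ in $S$ if $z-x_{j(z)}\in K$. This happens with probability $|K|/|K+B|\ge1/E$.

Let $z,z'\in S$ with $|z-z'|\le1$. Then $z'-x_{j(z)}\in K+B$, so $j(z')\le j(z)$. By symmetry the indices are equal, and $z-z'\in K-K$. Thus (ii) holds with $p=1/E$. □

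We use Gaussian concentration in the following form [4, Theorems 5.5 and 5.6]. If $g$ is a standard Gaussian vector and $\psi$ is $\Lambda$-Lipschitz, then
$$\mathbb E\,e^{\psi(g)}\le e^{\mathbb E\psi(g)+\Lambda^2/2},\qquad \mathbb P\{\psi(g)>\mathbb E\psi(g)+\Lambda t\}\le e^{-t^2/2}\quad(t>0).\tag{6}$$

THEOREM 3. *There is an absolute constant $C_0$ such that, for $0<\delta\le1$,*
$$\theta\le C_0\,\delta^{-2}\log_2(2md)\,\sigma(\delta).$$

*Proof.* Write $\sigma=\sigma(\delta)$ and $\ell=\log_2(2md)$. If $\sigma=0$, all $F_i$ are convex and $\theta=0$. So assume $\sigma\ge1$.

By compactness it suffices to treat a neighbourhood in $\Omega$ of an arbitrary point $z_0$. Put $H_i=\nabla^2F_i(z_0)$ and $G_i=H_i-\frac\delta4I$. Take a rectangular neighbourhood $U$ of diameter at most $1$ on which every $F_i(z)-\frac12G_i[z]$ is convex.

*A common metric.* For each power of two $k\le d$, including $k=1$, choose a subspace $L_k$ defining $\nu_k(z_0,\delta)$. Let $P_k$ be the orthogonal projector onto $L_k^\perp$, and set
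$$J=\frac1dI+\sum_k kP_k .$$
The sum has at most $\ell$ terms, so $\mathrm{tr}\,J\le2\ell\sigma^2$.

Let $q$ be the largest number of eigenvalues below $\delta$ of any $H_i$. Then $P_k=0$ for $k>q$, and $\nu_k(z_0,\delta)\ge q-k+1$ for all $k$. If $q\ge1$, the choice $k=\lceil q/2\rceil$ gives $q\le2\sigma$. In all cases $\|J\|\le2q+1\le5\sigma$.

Fix $i$ and a power of two $k\le d$. The space $L_k$ has a subspace $L'$, of codimension less than $k$ in $L_k$, on which $H_i\succeq\delta I$. By (2) and $J\succeq kP_k$, the matrix $H_i-\frac\delta2I+\frac4{\delta k}J$ is positive semidefinite on $L'\oplus L_k^\perp$. Consequently
$$J^{-1/2}\big(H_i-\tfrac\delta2I\big)J^{-1/2}$$
has fewer than $k$ eigenvalues below $-4/(\delta k)$.

Let $T_i\succeq0$ be the negative part of this last matrix. Its $k$-th largest eigenvalue is at most $4/(\delta k)$ for each such $k$. Grouping the eigenvalues with indices in $[k,2k)$, we obtain
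$$\|T_i\|\le\frac4\delta,\qquad \mathrm{tr}\,T_i\le\frac{4\ell}\delta,\qquad G_i[\Delta]\ge\frac\delta4|\Delta|^2-T_i[J^{1/2}\Delta].\tag{7}$$

*The density.* Put $s=56\sqrt\ell/\delta$ and
$$K_0=\{z\mid T_i[J^{1/2}z]\le\delta/128,\ i=1,\dots,m\}.$$
Let $\varphi$ be the density of $X=s^{-1}J^{-1/2}g$. Let $\rho$ equal $\varphi$ on $K_0$ and $0$ elsewhere.

If $\Delta\in K_0-K_0$ and $|\Delta|\ge\frac12$, then $T_i[J^{1/2}\Delta]\le\delta/32\le\frac\delta8|\Delta|^2$. By (7), the chord condition of Lemma 2 holds with $\eta=\delta/8$.

Apply (6) to $|T_i^{1/2}g|$. With probability at least $1-1/(2m)$,
$$T_i[g]\le2\,\mathrm{tr}\,T_i+4\|T_i\|\ln(2m)\le24\ell/\delta\le s^2\delta/128 .$$
Hence $\int\rho=\mathbb P\{X\in K_0\}\ge1/2$.

For $|h|\le1$ we have $\varphi(z+h)\le\varphi(z)\exp(s^2|Jz|)$. Using (6) once more,
$$\int\rho^*\le\mathbb E\exp\big(s|J^{1/2}g|\big)\le\exp\Big(s\sqrt{\mathrm{tr}\,J}+\tfrac12s^2\|J\|\Big)\le\exp\big(8000\,\ell\sigma/\delta^2\big).$$
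Lemma 2 completes the proof. □

Theorems 2 and 3 give (1). For the following system the logarithm can be removed.

THEOREM 4. *For $F_i(z)=\frac12|z|^2-z_i^2$, $i=1,\dots,d$, we have*
$$\frac{\sqrt d}{1024}\le\theta'\le\theta\le40\sqrt d,\qquad\text{whereas}\qquad\nu\ge\frac d2,\quad\theta_c\ge\frac d4 .$$

*Proof.* The Hessians are $H_i=I-2e_ie_i^T$. Let $0\le\delta\le1$, and suppose that all $H_i\succeq-\delta I$ on a subspace $L$. Then the projection of each $e_i$ onto $L$ has squared length at most $(1+\delta)/2$. These squared lengths sum to $\dim L$, so $\nu_1(-\delta)\ge(1-\delta)d/2$. The case $\delta=0$ and Theorem 1 give the bounds on $\nu$ and $\theta_c$. The case $\delta=\frac12$ and Theorem 2 give the bound on $\theta'$.

For the upper bound, cut $\Omega$ into rectangles of diameter at most $1$. Take $G_i=H_i$ and
$$\rho(z)=\prod_{k=1}^d\psi(z_k)^2,\qquad\psi(t)=\max\{\tfrac16-|t|,0\},\qquad\int\psi^2=\tfrac1{324}.$$
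A difference $\Delta$ of two points in the support has $|\Delta_i|\le\frac13$. If $|\Delta|\ge\frac12$, then $H_i[\Delta]\ge|\Delta|^2-\frac29\ge\frac19|\Delta|^2$.

For $\lambda>0$ and real $t,u$, the Cauchy–Schwarz inequality gives
$$\psi(t+u)^2\le(\psi(t)+|u|)^2\le(\psi(t)^2+\lambda^{-1})(1+\lambda u^2)\le(\psi(t)^2+\lambda^{-1})e^{\lambda u^2}.$$
Therefore $\rho^*(z)\le e^\lambda\prod_k(\psi(z_k)^2+\lambda^{-1})$. Also $\rho^*$ vanishes outside $[-\frac76,\frac76]^d$. It follows that
$$E\le e^\lambda(1+756/\lambda)^d\le e^{55\sqrt d}\qquad\text{for }\lambda=\sqrt{756\,d}.$$
Lemma 2 gives $\theta\le55\sqrt d/(2\ln2)<40\sqrt d$. □

REMARK 2. In Theorem 3, $\sigma(\delta)$ cannot be replaced by $\sigma(0)$. For $F_i=-z_i^2/2$, $i=1,\dots,d$, we have $\sigma(0)=\sqrt d$. But every set satisfying (3) has diameter $O(\sqrt\varepsilon)$, so $\theta=d/2$.

Some dependence on $m$ is also needed. Take the Hessians $I-2v_iv_i^T$, where the $v_i$ form a $\frac12$-net of the unit sphere and $m\le5^d$. Every direction is uniformly concave for some constraint, so $\theta=d/2$. Since $\sigma(1)=\sqrt d$, a factor of order at least $\sqrt{\log m}$ is unavoidable.

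## 5. A Counter-Example to Exact Partial Convexity

One might hope to let $\delta\to0$ in Corollary 1, at the price of a worse function of $\theta$. No such function exists.

THEOREM 5. *For every integer $n\ge1$ and every $\tau>1/2$ there is a finite system of quadratic inequalities, each with exactly one negative eigenvalue, such that $\theta\le\tau$ and $\nu>n$. In particular $\theta_c>n/2$.*

*Proof.* Choose $R>1$ with $\ln(12R)/(2\ln R)\le\tau$, and let $d$ be large in terms of $n$ and $R$. Let $Y_0$ be the compact set of vectors in $[-d,d]^d$ with all but at most $n$ coordinates equal to $1$.

Every subspace of codimension $n$ meets $Y_0$. To see this, write it as the kernel of an $n\times d$ matrix and select $n$ columns with the largest absolute determinant. By Cramer's rule, each other column is a combination of these with coefficients in $[-1,1]$. Set the unselected coordinates equal to $1$ and solve for the selected ones.

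Let $Y$ be the set of points within distance $d^{-1/2}$ of
$$\{\lambda y\mid y\in Y_0,\ \pi/R\le|\lambda|\le\pi\}.$$
It is bounded, and it is bounded away from $0$ for large $d$.

*Condition* (ii). Consider the function $\Phi(z)=\sum_k\exp(\mathrm iz_k)$, which is $\sqrt d$-Lipschitz. If $\Delta\in Y$, with corresponding $\lambda$, then
$$|\Phi(z+\Delta)-e^{\mathrm i\lambda}\Phi(z)|\le2n+1\quad\text{for all }z.\tag{8}$$
Let $\Gamma=\{\zeta\in\mathbb C\mid|\zeta|\ge\sqrt d,\ |\arg\zeta|\le\pi/(4R)\}$. For $\pi/R\le|\lambda|\le\pi$, the distance from $\Gamma$ to $e^{\mathrm i\lambda}\Gamma$ is at least
$$2\sqrt d\,\sin\frac{\pi}{4R}\ge\frac{\sqrt d}R>2n+1.$$
Choose $x$ uniformly in $[0,2\pi]^d$ and put $S=\{z\mid\Phi(z+x)\in\Gamma\}$. By (8), $S-S$ does not meet $Y$.

The probability that $z\in S$ does not depend on $z$. By the central limit theorem it tends to $1/(4eR)$ as $d\to\infty$. So (ii) holds with $p=1/(12R)$ for large $d$. Fix such a $d$.

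*The constraints.* For small $\alpha\in(0,\frac12)$ and $y\in Y_0$, set
$$G_y=I-(1+\alpha)\,yy^T/|y|^2 .$$
Suppose $G_y[\Delta]<\alpha|\Delta|^2$, and write $\Delta=\lambda y+v$ with $v\perp y$. Then $\lambda\ne0$ and $|v|\le2\sqrt\alpha\,|\lambda||y|$. Multiply $\Delta$ by an integer power of $R$ so that $\pi/R\le|\lambda|\le\pi$. If $\alpha$ is small enough in terms of $d$, the resulting vector lies in $Y$. Thus (i) holds with $\eta=\alpha$.

Since $G_y[y]<0$, finitely many of the open cones $\{\Delta\mid G_y[\Delta]<0\}$ cover $Y_0$. Take the corresponding functions $\frac12G_y[z]$ as the $F_i$. Every subspace of codimension at most $n$ then contains a concave direction of some $F_i$, so $\nu>n$. Lemma 1 gives $\theta\le\tau$, and Theorem 1 gives $\theta_c>n/2$. □

## 6. How Can Cuts Be Obtained for the New Partition Sets?

A set of depth $n$ in Lemma 1 may have a very large number of components. For quadratic constraints, a valid cut can nevertheless be obtained from $O(n)=O(\log(1/\varepsilon))$ of its points. In this section constants may depend on $\Omega$, the system and the colouring, but not on $n$ or $z$.

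PROPOSITION 3. *Let $F_i$ be quadratic. Let $M^0\supset\dots\supset M^n$ be sets of depths $0,\dots,n$ from Lemma 1, and let $z\in\Omega$. There is an affine function $\Lambda$ with*
$$\Lambda(z)\ge F_i(z),\qquad \Lambda\le F_i+Cr_n^2\ \text{ on }M^n .$$
*It is the linearization of $F_i$ at a point found by intersecting $O(n+1)$ balls, each determined by $z$ and one point of some $M^j$.*

Thus $w_i\ge\Lambda-Cr_n^2$ is valid on the graph over $M^n$, and it cuts off any $(z,w)$ with $w_i<F_i(z)-Cr_n^2$.

*Proof.* Let $H=\nabla^2F_i$. Write each point as $u+v$, with $u$ in the positive eigenspace of $H$ and $v$ in its orthogonal complement. Write $z=u_0+v_0$. Put $c=\eta/2$, and use the Euclidean norms
$$|u|_+^2=H[u],\qquad|v|_-^2=-H[v]+c|v|^2.$$
Since $H\succeq G_i$ and $\|H\|\le1$, (5) shows that any two points of $M^j$ satisfy
$$|v-v'|_-^2\le(1-c)|u-u'|_+^2+C_1r_j^2.\tag{9}$$

Let $T\ge\mathrm{diam}\,\Omega$ be a constant to be chosen, and put
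$$W_j=\{u+v\in M^j\mid|u-u_0|_+\le Tr_j\}.$$
By (9), $W_j$ has diameter $O(r_j)$, so it contains an $r_j$-net $Z_j$ of bounded size. The sets $W_j$ are nested, so each net is found by a search near the preceding one.

To each $u+v\in Z_j$ attach the point $(\sqrt{1-c}\,u,\sqrt{C_1}\,r_je)$, where $e$ is a new orthonormal vector each time. By (9), the map that sends this point to $v$ is $1$-Lipschitz. By Kirszbraun's theorem, a $1$-Lipschitz map from a subset of one Euclidean space to another extends to the whole space. Evaluating an extension at $(\sqrt{1-c}\,u_0,0)$ gives a point $v^*$ with
$$|v-v^*|_-^2\le(1-c)|u-u_0|_+^2+C_1r_j^2\qquad(u+v\in Z_j,\ j=0,\dots,n).$$
These are the balls in the statement. Let $v^*$ be any point of their intersection.

Take $u+v\in M^n$, and let $j$ be the largest index with $u+v\in W_j$. Comparing with a nearest point of $Z_j$ gives
$$|v-v^*|_-^2\le(1-c/2)|u-u_0|_+^2+C_2r_j^2,$$
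where $C_2$ does not depend on $T$. If $j<n$, then $r_j\le R^b|u-u_0|_+/T$. Choose $T$ so that $C_2R^{2b}/T^2\le c/2$. In all cases we then have $|v-v^*|_-^2\le|u-u_0|_+^2+C_2r_n^2$.

Put $z^*=u_0+v^*$. We have shown that $H[z'-z^*]\ge-C_2r_n^2$ for all $z'\in M^n$, while $H[z-z^*]\le0$. The linearization $\Lambda$ at $z^*$ satisfies $F_i(z')-\Lambda(z')=\frac12H[z'-z^*]$, which gives both claims. □

## 7. Applications

I. *Regularized constraints with low rank nonlinearities.* Suppose that, after normalization,
$$F_i(z)=\frac\mu2|z|^2+\phi_i(A_iz),\qquad\mathrm{rank}\,A_i\le q,\quad0<\mu\le1,$$
where the $\phi_i$ are of class $C^2$. Examples are nonconvex losses of linear predictors with a ridge term, and nonconvex terms in few variables with a common quadratic cost. Each Hessian has at most $q$ eigenvalues below $\mu$. Hence $\sigma(\mu)\le\sqrt{qd}$, and Theorem 3 gives
$$\theta\le C_0\,\mu^{-2}\log_2(2md)\sqrt{qd}.$$
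This holds however the row spaces of the $A_i$ are placed. For fixed $q$ and $\mu$ and polynomially many constraints, the exponent is $O(\sqrt d\log d)$. Theorem 4 shows that convex partition sets may need an exponent of order $d$ in this class.

II. *Integer variables in convex formulations.* A *mixed-integer convex relaxation of accuracy $\varepsilon$* is a convex set in $(z,w)$ and further variables, $s$ of which must be integers. Its feasible points must project onto a subset of $S_\varepsilon$ that contains the graph of $F$. Let $s(\varepsilon)$ be the least possible $s$.

Following the parity argument of [11], choose a feasible lift of each point $(z,F(z))$ and classify $z$ by the parities of the integer variables. The midpoint of two lifts in one class is feasible, so each class satisfies (3). Thus $2^{s(\varepsilon)}\ge N'(\varepsilon)$.

Conversely, attach distinct binary vectors to the convex sets of Proposition 1 and take the convex hull. Binary vectors are extreme points of the cube, so this gives $s(\varepsilon)\le\lceil\log_2N(\varepsilon)\rceil$.

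It follows that both the lower and the upper limit of $s(\varepsilon)/\log_2(1/\varepsilon)$ obey the bounds (1). For the system of Theorem 4, with $d$ fixed and $\varepsilon\to0$,
$$\Big(\frac1{1024}-o(1)\Big)\sqrt d\,\log_2\frac1\varepsilon\ \le\ s(\varepsilon)\ \le\ (40+o(1))\sqrt d\,\log_2\frac1\varepsilon .$$
Compare a formulation in which each assignment of binary variables selects a convex subset of $\Omega$ and a convex relaxation valid on that whole subset. By the proof of Theorem 1, it needs at least $\frac d4\log_2(1/\varepsilon)-O(1)$ binary variables.
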